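# Configuring Continuous Environments at the Cost of a Single Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in a Configurable Markov Decision Process (Conf-MDP) requires choosing the parameters of the environment together with a policy. The problem has local maxima, and existing guarantees either stop at a stationary point or pay a factor exponential in the number of parameters. We show that this overhead vanishes when the parameters act smoothly on the dynamics and carry linear costs that are slightly random. Our model-free trust-region method turns any PAC policy learner into a learner of the *globally* optimal policy-configuration pair. It uses only $1+\beta$ times the episodes allotted to that learner for one fixed environment, for any $\beta>0$. The state space, action space and policy class are arbitrary. The guarantee holds at all sufficiently small accuracies, and the number of accuracy scales at which it can fail is polynomial in the number of parameters. The main tool is a quantitative form of Alexandrov's theorem at the random maximizer. Lower bounds show that the exceptional scales cannot be removed.

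## 1. Introduction

A Reinforcement Learning (RL) agent often acts in a system that someone is free to redesign. *Configurable Markov Decision Processes* (Conf-MDPs, Metelli et al., 2018) model this freedom by letting the transition model depend on a vector of parameters, such as the wing angles of a racing car. Metelli et al. (2019) carried the framework to continuous domains with unknown dynamics. They observed that local maxima arise even with one parameter, because a configuration may look poor until the policy has adapted to it. They argued that trust regions can overcome such maxima, and supported this with experiments on their algorithm, REMPS. Their analysis covers one iteration, and they left finite-time guarantees open.

This raises a basic question: *how much more experience does it take to find the best environment and its policy than to find a policy for a given environment?*

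Earlier work suggests that the difference is large. Gradient-based methods (Schaff et al., 2019; Bolland et al., 2022; Thoma et al., 2024; Srivastava, 2026) search locally. For a global guarantee, one can treat each policy search as an evaluation of a black-box function of the $q$ parameters. At accuracy $\epsilon$, a grid of mesh $\sqrt\epsilon$ multiplies the cost by $\epsilon^{-q/2}$. If the maximum is nondegenerate, adaptive grids reduce this to a factor that is still exponential in $q$ (Kleinberg et al., 2008; Bubeck et al., 2011). Even a smooth, strongly concave objective needs order $q^2/\epsilon^2$ samples in the worst case (Shamir, 2013). Faster rates are known under higher-order smoothness (Polyak & Tsybakov, 1990; Belitser et al., 2012), but maximizing over policies destroys such smoothness.

In this paper, we prove that the extra experience can be an arbitrarily small fraction of one policy search. We charge for the configuration, as do Silva et al. (2018) and the Cartpole experiment of Metelli et al. (2019). Following smoothed analysis (Spielman & Teng, 2004; see Cortild & Cartis, 2026, for continuous optimization), we leave the Conf-MDP worst-case and add Gaussian noise to the $q$ prices only.

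Our analysis shares ideas with two classical lines of work. By the theorem of Alexandrov (1939) and the lemma of Jensen (1988), a linear tilt can move the maximum of a semiconvex function to a point of twice differentiability. These results give no rate. Quantitative differentiation bounds the number of scales at which a function is far from its Taylor model (Dorronsoro, 1985). From that area we borrow the use of a monotone quantity (Cheeger, 2012) and of the heat flow to control the dimension (Hytönen & Naor, 2019). We need a bound at the *maximizer*, whose density may be exponentially large in $q$ and which may lie on the boundary. We obtain it by working in the space of prices.

Section 2 gives the setting and Section 3 the algorithm. Section 4 contains the main results, Theorems 4.1 and 4.2 and Corollary 4.1. Section 5 presents lower bounds, and Section 6 discusses limitations. All proofs are in Appendix A.

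## 2. Preliminaries

We consider a Conf-MDP with standard Borel state and action spaces, reward $r(s,a,s')\in[0,1]$, a fixed initial distribution, discount factor $\gamma\in[0,1)$ and an arbitrary policy space $\Pi$. The transition models $p_\omega$, for $\omega\in\Omega=[0,1]^q$, are unknown. Let $H=1/(1-\gamma)$ and
$$J(\pi,\omega)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(S_t,A_t,S_{t+1}),\qquad f(\omega)=\sup_{\pi\in\Pi}J(\pi,\omega).$$
In an *episode*, the learner fixes $\omega$ and interacts with the environment, which stops with probability $1-\gamma$ after each transition. If the learner plays $\pi$, the last reward has mean $J(\pi,\omega)$.

A price vector $c\sim\mathcal N(\bar c,\sigma^2\mathrm{Id})$ is drawn once and revealed. The nominal price $\bar c$ is arbitrary and may be zero. The goal is to maximize $J(\pi,\omega)-\langle c,\omega\rangle$, and a pair within $\epsilon$ of the supremum is *$\epsilon$-optimal*. A configuration is $\epsilon$-optimal if $f(\omega)-\langle c,\omega\rangle$ is within $\epsilon$ of the same supremum.

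We are given a *policy learner*. For any $\omega$ and $\epsilon,\delta\in(0,1)$, it returns with probability at least $1-\delta$ a policy with $J(\pi,\omega)\ge f(\omega)-\epsilon$. It uses at most
$$n(\epsilon,\delta)=C\epsilon^{-\nu}\log(e/\delta)$$
episodes, where $C\ge1$ and $\nu\ge2$. For example, median elimination (Even-Dar et al., 2006) gives $\nu=2$ for finite $\Pi$. Applied to a net, it gives $\nu=p+2$ when $J$ is Lipschitz in a bounded $p$-dimensional policy parameter.

We write $|\cdot|$ for the Euclidean norm and $A[v]=v^\top Av$. The *free coordinates* of $x\in\Omega$ are those in $(0,1)$. The *face* of $x$ consists of the points of $\Omega$ that agree with $x$ on all other coordinates. We say that $x$ has *margin* $\eta$ if its free coordinates lie in $[\eta,1-\eta]$. The vector $\xi_I$ is $\xi$ with the coordinates outside $I$ set to zero.

A set $\mathcal E\subset(0,\infty)$ is *$B$-sparse* if it is bounded away from zero and contains at most $B$ terms of each progression $(a4^{-k})_{k\in\mathbb Z}$, $a>0$.

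## 3. Trust-Region Configuration Search

*Trust-Region Configuration Search* (TRCS) maintains an estimate $\hat\omega$ and a radius within which it trusts the global maximizer to lie. The radius halves at every iteration. There are two phases: *search* (Section 3.1) and *interpolation* (Section 3.2).

Both phases rely on *probes*. A probe of $\omega$ with accuracy $\tau<1$ and confidence $\delta'$ runs the policy learner with parameters $(\tau/2,\delta'/2)$. It then evaluates the resulting policy on $\lceil2\tau^{-2}\log(4/\delta')\rceil$ episodes and subtracts $\langle c,\omega\rangle$. By Hoeffding's inequality, the result is within $\tau$ of $f(\omega)-\langle c,\omega\rangle$ with probability at least $1-\delta'$. If $\tau\ge1$, the probe returns $-\langle c,\omega\rangle$ at no cost. In both cases, the number of episodes is at most
$$C(4/\tau)^\nu\log(e/\delta').\tag{1}$$

The inputs are $\epsilon,\beta,\delta\in(0,1)$ and a curvature bound $L$ (Section 4.1). We set
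$$\ell=L/\sigma,\qquad R_j=2^j\sqrt{2\epsilon/L},\qquad \Lambda_0=12q^2/\delta,\qquad \Gamma=\big(11\sqrt{q\ell\Lambda_0}\big)^q,$$
$$D=\Big\lceil\log_4\frac{64\ell\Lambda_0\Gamma\log(4e\Gamma/\delta)}{\beta}\Big\rceil,\qquad \zeta=\frac{\delta}{16q^2D},\qquad \eta=\frac{\zeta^2}{160q\ell},\qquad M=\frac{480\,\ell q^4}{\zeta^{2}\beta^{1/\nu}}.$$
Only the radii $R_j$ depend on $\epsilon$.

### 3.1. Search

Iteration $j>D$ uses the grid $\{0,1/n_j,\dots,1\}^q$ with $n_j=\lceil2\sqrt{q\ell\Lambda_0}/R_j\rceil$. It probes every grid point within sup-distance $R_j+1/n_j$ of $\hat\omega$, with accuracy $4^j\epsilon/(16\ell\Lambda_0)$ and confidence $2^{D-j}\delta/(4\Gamma)$. The point with the best estimate becomes $\hat\omega$. This phase makes many probes, but all of them are coarse.

### 3.2. Interpolation

Each coordinate of $\hat\omega$ within $\eta/2$ of $0$ or $1$ is first rounded to that endpoint and frozen. Let $I$ be the set of remaining coordinates, let $\mathbf e_i$ be the basis vectors, and put $\mathbf e_0=0$.

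Iteration $j\le D$ sets $\rho_j=MR_j$ and draws $y$ uniformly from $\hat\omega+[-\rho_j,\rho_j]^I$. It probes the points
$$y+\rho_j(\mathbf e_a+\mathbf e_b),\qquad a,b\in I\cup\{0\},\quad a\le b,$$
with accuracy $\tau_j=4^{j+1}q\zeta^{-1}\beta^{-1/\nu}\epsilon$ and confidence $\zeta$. There are at most $3q^2$ such points, and the estimates determine a unique quadratic in the coordinates $I$. Its critical point becomes $\hat\omega$.

This is a standard derivative-free step (Conn et al., 2009), applied at a random base point and on a region much wider than the current error. The wide region lets us locate the maximizer with probes far less accurate than $\epsilon$.

> **Algorithm 1** Trust-Region Configuration Search
>
> 1. Choose any $\hat\omega\in\Omega$, and let $j_0$ be the least integer with $R_{j_0}\ge\sqrt q$.
> 2. **for** $j=j_0$ down to $D+1$ **do** a *search* iteration.
> 3. Round and freeze the coordinates near the boundary.
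> 4. **for** $j=D$ down to $1$ **do** an *interpolation* iteration.
> 5. Return $\hat\omega$.
>
> If a point leaves $\Omega$ or a quadratic is singular, stop and return any configuration.

## 4. Theoretical Analysis

We first bound the curvature of the performance (Section 4.1). We then describe the objective near its random maximizer (Section 4.2) and derive the finite-sample guarantee (Section 4.3). We make one assumption on the dynamics.

**Assumption 4.1.** *(Smooth configuration) There are $G,v_0>0$ such that, for all $(s,a)$ and $|v|\le v_0$,*
$$\chi^2\big(p_{\omega+v}(\cdot|s,a)\,\|\,p_\omega(\cdot|s,a)\big)\le G|v|^2,\qquad \big\|(p_{\omega+v}+p_{\omega-v}-2p_\omega)(\cdot|s,a)\big\|_1\le G|v|^2,$$
*whenever the configurations involved belong to $\Omega$.*

This holds, for instance, for Gaussian transitions with a fixed nonsingular covariance and a mean that has two bounded derivatives in $\omega$. No regularity in the state or the action is required.

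### 4.1. Performance Bounds

**Proposition 4.1.** *Let $L=\max\{2GH,1,\sigma\}$. Under Assumption 4.1, $f$ is continuous and $f(\omega)+\frac L2|\omega|^2$ is convex.*

This is the only consequence of the assumption that we use. It allows $f$ to be nondifferentiable and to have arbitrarily many local maxima.

To normalize, write $c=\bar c-\sigma U$ with $U\sim\mathcal N(0,\mathrm{Id})$, and define
$$g_u(x)=\frac{f(x)-\langle\bar c,x\rangle}{\sigma}+\langle u,x\rangle,\qquad \Phi(u)=\max_{x\in\Omega}g_u(x).$$
The objective is $\sigma g_U$, and $g_u+\frac\ell2|x|^2$ is convex. The function $\Phi$ is convex, and every maximizer of $g_u$ is a subgradient of $\Phi$ at $u$. Hence, for almost every $u$, the maximizer is unique and equals $X(u)=\nabla\Phi(u)$.

**Lemma 4.1.** *If $x$ maximizes $g_u$ and $y$ lies in the face of $x$, then $0\le\Phi(u)-g_u(y)\le\frac\ell2|y-x|^2$.*

### 4.2. Sensitivity to the Prices

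We start with two estimates that follow from standard one-dimensional arguments.

**Lemma 4.2.** *Let $\Lambda_0>0$ and $\eta\in(0,1/2)$.*

*(i) With probability at least $1-3q^2/\Lambda_0$, every $x\in\Omega$ satisfies $g_U(x)\le\Phi(U)-|x-X(U)|^2/(2\Lambda_0)$.*

*(ii) With probability at least $1-q\ell\eta$, $X(U)$ has margin $\eta$.*

On the face of the maximizer, Lemmas 4.1 and 4.2 place the objective between two different paraboloids. Interpolation needs much more, namely that the objective is close to a single paraboloid.

**Theorem 4.1.** *(Quadratic Model) Let $\zeta,\theta\in(0,1)$, and set $\Lambda=3q/\zeta$, $\eta=\zeta^2/(160q\ell)$ and $\rho_*=\eta\zeta/(40q\ell)$. There is a deterministic $K$-sparse set $\mathcal R$, with*
$$K=\mathcal O\Big(q^8\ell^4\zeta^{-6}\theta^{-2}\log\frac{2q\ell}{\zeta\theta}\Big),$$
*and there are random symmetric matrices $A_\rho$, defined on an extension of the probability space, with the following property.*

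*Let $I$ be the set of free coordinates of $X(U)$. Fix $0<\rho\le\rho_*$ with $\rho^2\notin\mathcal R$, and fix $\xi\in\mathbb R^q$ with $|\xi|\le\rho$. With probability at least $1-\zeta$, the matrix $A_\rho$ acts on $\mathbb R^I$, $A_\rho\succeq\Lambda^{-1}\mathrm{Id}$, $X(U)+\xi_I\in\Omega$, and*
$$\Big|g_U\big(X(U)+\xi_I\big)-\Phi(U)+\tfrac12A_\rho[\xi_I]\Big|\le\theta\rho^2.\tag{2}$$

The matrix $A_\rho$ does not depend on $\xi$. The theorem applies to every continuous semiconvex function on the cube.

### 4.3. Finite-sample Analysis

Below, probabilities refer to the prices, the episodes and the algorithm's randomness. The sets $\mathcal E$ depend on the Conf-MDP but not on the realized prices.

**Theorem 4.2.** *(Finite-Sample Bound) There is a universal polynomial $P$ such that the following holds under Assumption 4.1. For all $\beta,\delta\in(0,1)$, there is a $B$-sparse set $\mathcal E$ with*
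$$B\le P\big(q,\,L/\sigma,\,1/\delta,\,\log(1/\beta)\big)\,\beta^{-2/\nu}.$$
*For every $\epsilon\in(0,1)$, TRCS uses at most $\beta C\epsilon^{-\nu}$ episodes. If $\epsilon\notin\mathcal E$, it returns an $\epsilon$-optimal configuration with probability at least $1-\delta$.*

*Proof Sketch.* By Lemma 4.2, each search iteration halves the distance to the global maximizer. Its cost is exponential in $q$, but stopping $D$ scales early offsets that factor. By Theorem 4.1, each interpolation iteration also halves the distance, unless its radius is exceptional. The random base point removes the dependence between the probed points and the prices. Increasing $M$ makes the probes cheaper and requires $\theta$ of order $1/M$. This produces the factor $\beta^{-2/\nu}$. □

Running the policy learner once on the returned configuration answers the question of Section 1.

**Corollary 4.1.** *Under Assumption 4.1, for all $\beta,\delta\in(0,1)$, there is an algorithm that uses at most*
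$$(1+\beta)\,n(\epsilon,\delta)$$
*episodes and returns an $\epsilon$-optimal policy-configuration pair with probability at least $1-\delta$. This holds for every $\epsilon\in(0,1)$ outside a $B$-sparse set, where $B$ is polynomial in $q$, $L/\sigma$, $1/\delta$, $1/\beta$ and $\nu$. In particular, it holds for all sufficiently small $\epsilon$.*

The bound on $B$ does not involve the state space, the action space, the constant $C$ or the number of local maxima.

## 5. Necessity of the Exceptional Scales

Both lower bounds use Conf-MDPs with a single action, so we may take $C=1$ and $\nu=2$. The first shows that, for $\nu=2$, the dependence on $\beta$ in Theorem 4.2 is optimal up to logarithmic factors.

**Theorem 5.1.** *Let $q=1$, $\gamma=0$, $G=2$, $\bar c=0$ and $\sigma=1/2$, and let $\beta$ be sufficiently small. Consider any algorithm that uses at most $\beta\epsilon^{-2}$ episodes at accuracy $\epsilon$. On some Conf-MDP, there are $\Omega(1/\beta)$ accuracies $\epsilon=4^{-k}$ at which it fails to return an $\epsilon$-optimal configuration with probability above $1/500$.*

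The second adapts the usual hidden-bump argument. It shows that any prescribed small accuracy can be exceptional, with an overhead exponential in $q$.

**Proposition 5.1.** *Let $\epsilon\le\sigma\le1/(32q^{3/2})$, $\bar c=0$ and $m=\lfloor\sqrt{H/(16q^{3/2}\sigma)}\rfloor$, and suppose $m^q\ge4$. There is a finite family of Conf-MDPs with $G=70$ on which every algorithm using at most $m^q/(900\epsilon^2)$ episodes fails to return an $\epsilon$-optimal configuration with average probability at least $2/5$.*

The same family defeats a budget of $1/\epsilon'^2$ at each accuracy $\epsilon'=\epsilon4^{-k}$ with $1\le16^k\le m^q/900$. By averaging, some member forces failure probability above $1/5$ at a quarter of these accuracies. Thus, for $\delta\le1/5$, any version of Theorem 4.2 needs $B\ge\frac14\log_{16}(m^q/900)$. This bound grows with $q$ and diverges as $\sigma\to0$.

## 6. Discussion and Conclusions

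With slightly random prices, local maxima and the number of configuration parameters do not affect the leading term of the sample budget. A trust-region method finds the global optimum with an arbitrarily small fraction of the episodes allotted to one policy search, at all but polynomially many scales.

The result has limits:

- It concerns high accuracy. The bound $B$ counts scales, and the polynomial given by our proof has a large degree.
- The algorithm needs an upper bound on $L$ and does not detect whether an accuracy is exceptional.
- The search phase may try exponentially many configurations in $q$, so a fixed fee per reconfiguration would change the picture.
- The factor $1+\beta$ is relative to the learner's guarantee $n(\epsilon,\delta)$, which may be loose on a given instance.
- We make no claim about the convergence of REMPS itself.

It remains open whether $B$ can be made logarithmic in $H/\sigma$, as the lower bound would allow.

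## References

Alexandrov, A. D. Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. *Leningrad State Univ. Annals, Math. Ser.*, 6, 1939.

Belitser, E., Ghosal, S., and van Zanten, H. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Annals of Statistics*, 40, 2012.

Bolland, A., Boukas, I., Berger, M., and Ernst, D. Jointly learning environments and control policies with projected stochastic gradient ascent. *JAIR*, 73, 2022.

Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. X-armed bandits. *JMLR*, 12, 2011.

Cheeger, J. Quantitative differentiation: a general formulation. *Comm. Pure Appl. Math.*, 65, 2012.

Conn, A. R., Scheinberg, K., and Vicente, L. N. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

Cortild, D. and Cartis, C. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

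Dorronsoro, J. R. A characterization of potential spaces. *Proc. AMS*, 95, 1985.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

Hytönen, T. and Naor, A. Heat flow and quantitative differentiation. *J. Eur. Math. Soc.*, 21, 2019.

Jensen, R. The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. *Arch. Rational Mech. Anal.*, 101, 1988.

Kleinberg, R., Slivkins, A., and Upfal, E. Multi-armed bandits in metric spaces. In *STOC*, 2008.

Metelli, A. M., Mutti, M., and Restelli, M. Configurable Markov decision processes. In *ICML*, 2018.

Metelli, A. M., Ghelfi, E., and Restelli, M. Reinforcement learning in configurable continuous environments. In *ICML*, 2019.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

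Polyak, B. T. and Tsybakov, A. B. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26, 1990.

Schaff, C., Yunis, D., Chakrabarti, A., and Walter, M. R. Jointly learning to construct and control agents using deep reinforcement learning. In *ICRA*, 2019.

Shamir, O. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

Silva, R., Melo, F. S., and Veloso, M. What if the world were different? Gradient-based exploration for new optimal policies. *EPiC Series in Computing*, 55, 2018.

Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

Srivastava, A. Environment parameter gradient theorem for co-design in reinforcement learning. arXiv:2607.12590, 2026.

Thoma, V., Pásztor, B., Krause, A., Ramponi, G., and Hu, Y. Contextual bilevel reinforcement learning for incentive alignment. In *NeurIPS*, 2024.

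## A. Proofs and Derivations

### A.1. Proofs of Section 4.1

**Proof of Proposition 4.1.** Fix $\pi$ and put $z=G|v|^2$. Let $\mathsf P$ and $\mathsf P_\pm$ be the laws of the first $n$ transitions under $\omega$ and $\omega\pm v$. The likelihood ratios are $Y_n^\pm=\prod_{t\le n}(1+a_t^\pm)$, where $1+a_t^\pm$ is the ratio for transition $t$.

Under $\mathsf P$, the $a_t^\pm$ are martingale differences with conditional variance at most $z$, and $\mathbb E|a_t^++a_t^-|\le z$. For either sign,
$$Y_n-1-\sum_{t\le n}a_t=\sum_{t\le n}(Y_{t-1}-1)a_t.$$
By orthogonality, the second moment of this sum is at most
$$z\sum_{t\le n}\big((1+z)^{t-1}-1\big)\le\tfrac12n^2z^2(1+z)^n.$$
Therefore $\|\mathsf P_++\mathsf P_--2\mathsf P\|_1\le nz\big(1+\sqrt2(1+z)^{n/2}\big)$.

This signed measure has mass zero, so it integrates the $n$-th reward to at most half its norm in absolute value. Average over $n$ with the weights $(1-\gamma)\gamma^{n-1}$, whose mean is $H$. For all sufficiently small $|v|$, uniformly in $\pi$ and $\omega$, we obtain
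$$|J(\pi,\omega+v)+J(\pi,\omega-v)-2J(\pi,\omega)|\le2GH|v|^2.$$

Also $\|\mathsf P_+-\mathsf P\|_1\le n\sqrt z$, so $J(\pi,\cdot)$ is Lipschitz uniformly in $\pi$. Thus $J(\pi,\cdot)+\frac L2|\cdot|^2$ is continuous and locally midpoint convex, hence convex. Convexity and the Lipschitz bound pass to the supremum over $\pi$. □

**Proof of Lemma 4.1.** Since $y$ lies in the face of $x$, the function
$$\psi(t)=g_u(x+t(y-x))+\tfrac\ell2t^2|y-x|^2$$
is defined and convex on $[-t_0,1]$ for some $t_0>0$. Maximality of $x$ gives $\psi(-t)\le\psi(0)+\mathcal O(t^2)$. The left derivative at $0$ is therefore nonnegative, and $\psi(1)\ge\psi(0)$. □

### A.2. Proofs of Section 4.2

**Proof of Lemma 4.2.** The standard normal density is below $0.4$.

(i) Fix all coordinates of $u$ except $u_i$. As a function of $u_i$, $\Phi$ is convex with slopes in $[0,1]$, so its second derivative is a measure of mass at most $1$. Consider the values $u_i$ for which some interval $[u_i-t,u_i+t]$ has mass above $\lambda t$. By the Hardy–Littlewood maximal inequality, they have Lebesgue measure at most $6/\lambda$, hence probability at most $3/\lambda$.

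Take $\lambda=\Lambda_0/q$ and $\mathcal D(v)=\Phi(U+v)-\Phi(U)-\langle X(U),v\rangle$. With probability at least $1-3q^2/\Lambda_0$, we have $\mathcal D(t\mathbf e_i)\le\lambda t^2/2$ for all $i$ and $t$. Convexity then gives
$$\mathcal D(v)\le\frac1q\sum_i\mathcal D(qv_i\mathbf e_i)\le\frac{\Lambda_0}2|v|^2.$$
Insert $v=(x-X(U))/\Lambda_0$ into $g_U(x)+\langle v,x\rangle\le\Phi(U+v)$ to conclude.

(ii) Again fix the other coordinates of $u$. Then $X_i(u)$ maximizes $\psi(t)+u_it$, where
$$\psi(t)=\max_{x:\,x_i=t}g_u(x)-u_it$$
does not depend on $u_i$, and $\psi(t)+\ell t^2/2$ is convex. At an interior maximizer, $\psi$ is therefore differentiable with $\psi'(t)=-u_i$.

If $t\le t'$ are interior maximizers for $u_i$ and $u_i'$, it follows that $0\le u_i'-u_i\le\ell(t'-t)$. So the values of $u_i$ with $X_i\in(0,\eta)$ lie in an interval of length $\ell\eta$. The same holds for $(1-\eta,1)$. A union bound concludes the proof. □

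**Proof of Theorem 4.1.** We use the Gaussian $L^1$ Poincaré inequality (Pisier, 1986). If $Z$ is standard Gaussian and $\psi:\mathbb R^q\to\mathbb R^k$ is locally Lipschitz, with $\psi$ and its Jacobian of polynomial growth, then
$$\mathbb E|\psi(Z)-\mathbb E\psi(Z)|\le2\,\mathbb E\|\nabla\psi(Z)\|_F.\tag{3}$$
Set $\vartheta=\theta/(64\ell^2)$ and $\alpha=\vartheta\zeta^2/(6000q^2\Lambda)$.

*Step 1: a monotone quantity.* Write $U=W_1$ for a standard Brownian motion $W$. For $h\in(0,1]$, define
$$\Phi_h(v)=\mathbb E\,\Phi(v+hZ),\qquad V_h=W_{1-h^2},\qquad m_h=\nabla\Phi_h(V_h),\qquad B_h=\nabla^2\Phi_h(V_h)\succeq0.$$
As $h$ decreases, $m_h$ and $B_h$ are martingales, and $m_h\to X(U)$ in $L^1$. Gaussian integration by parts gives $\mathbb E(B_h)_{ii}=\mathbb E[X_i(U)U_i]\le1/2$. Hence $\mathbb E\|B_h\|_F\le\mathbb E\operatorname{tr}B_h\le q/2$.

Apply (3) to $m_t$ conditionally on $V_h$, and let $t\to0$. This yields
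$$\mathbb E|X(U)-m_h|\le qh.\tag{4}$$

Let $\mathcal V$ consist of the vectors $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$ with $i<j$. Then $|\mathcal V|\le q^2$. For $v\in\mathcal V$ we have $B_h[v]\le2\operatorname{tr}B_h$ and $\mathbb E B_h[v]\le2$. By Jensen's inequality,
$$\Psi(h)=\sum_{v\in\mathcal V}\mathbb E\sqrt{B_h[v]}$$
is nondecreasing in $h$ and takes values in $[0,2q^2]$.

Let $\mathcal R$ be the set of $\rho^2\le\rho_*^2$ for which $h=4\ell\rho$ satisfies $\Psi(h)-\Psi(\alpha h)>\alpha^2$. It is bounded away from zero, because $\Psi$ has a limit at $0$. When $\rho^2$ runs through a progression of ratio $4$, $h$ runs through one of ratio $2$. The differences then sum to at most $2q^2\lceil\log_2(1/\alpha)\rceil$ by telescoping. Thus $\mathcal R$ is $K$-sparse with $K=2q^2\alpha^{-2}\lceil\log_2(1/\alpha)\rceil$, which has the stated order.

*Step 2: $\Phi$ is nearly quadratic.* Fix $\rho\le\rho_*$ with $\rho^2\notin\mathcal R$. Put $h=4\ell\rho\le\eta\zeta/(10q)$. Write $(V,m,B)$ for the quantities at $h$, and $(V',m',B')$ for those at $\alpha h$. Let $\mathcal T=\{\operatorname{tr}B\le\Lambda\}$, an event determined by $V$.

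For $v\in\mathcal V$, put $Y=B[v]$ and $Y'=B'[v]$. Since $\mathbb E[Y'|V]=Y$,
$$\mathbb E\big[(\sqrt{Y'}-\sqrt Y)^2\,\big|\,V\big]=2\sqrt Y\big(\sqrt Y-\mathbb E[\sqrt{Y'}\,|\,V]\big).$$
We have $Y\le2\Lambda$ on $\mathcal T$, and $\mathbb E(\sqrt{Y'}+\sqrt Y)^2\le8$. By Cauchy–Schwarz,
$$\big(\mathbb E[1_{\mathcal T}|Y'-Y|]\big)^2\le23\sqrt\Lambda\,\big(\mathbb E\sqrt Y-\mathbb E\sqrt{Y'}\big).$$
Polarization gives $\|N\|_F\le q\sum_{v\in\mathcal V}|N[v]|$ for every symmetric $N$. Summing over $v$ and using $\Psi(h)-\Psi(\alpha h)\le\alpha^2$, we get
$$\mathbb E\big[1_{\mathcal T}\|B'-B\|_F\big]\le5q^2\Lambda\alpha.\tag{5}$$

Let $Q(u)=a+\langle m,u-V\rangle+\frac12B[u-V]$, with $a$ chosen so that $\mathbb E[\Phi(U)-Q(U)\,|\,V]=0$. Decompose
$$X(U)-\nabla Q(U)=\big(X(U)-m'\big)+\big(m'-m-B(V'-V)\big)-B(U-V').$$
The first term has expected norm at most $q\alpha h$ by (4). The third has expected norm at most $q\alpha h/2$ by independence. Given $V$, the second is a centered function of $V'$ with Jacobian $B'-B$, so (3) and (5) apply. Hence
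$$\mathbb E\big[1_{\mathcal T}|X(U)-\nabla Q(U)|\big]\le12q^2\Lambda\alpha h.$$
Applying (3) to $\Phi-Q$, conditionally on $V$, then gives
$$\mathbb E\big[1_{\mathcal T}|\Phi(U)-Q(U)|\big]\le24q^2\Lambda\alpha h^2.$$

Call $u$ *regular* if $\Phi$ is differentiable at $u$, $X(u)$ has margin $\eta$, and
$$|X(u)-\nabla Q(u)|\le\vartheta h,\qquad|\Phi(u)-Q(u)|\le\vartheta h^2.\tag{6}$$
The set of regular points is determined by $V$. Markov's inequality and Lemma 4.2(ii) give
$$\Pr(\mathcal T,\ U\text{ not regular})\le36q^2\Lambda\alpha/\vartheta+q\ell\eta\le\zeta^2/80.$$

*Step 3: shifting the prices.* Let $w$ be a function of $V$ with $|w|\le h$. Given $V$, the likelihood ratio of $U+w$ to $U$ has second moment $\exp(|w|^2/h^2)\le e$. By Cauchy–Schwarz,
$$\Pr(\mathcal T,\ U+w\text{ not regular})\le\zeta\sqrt{e/80}\le\zeta/5.\tag{7}$$

Let $I_0=\{i:m_i\in[\eta/2,1-\eta/2]\}$, and let $B_0$ be the principal submatrix of $B$ on $I_0$. Let $\lambda$ be its least eigenvalue, with a measurably chosen unit eigenvector $z$. If $\lambda\ge1/(4\ell)$, set $A_\rho=B_0^{-1}$ and $w=A_\rho\xi_{I_0}$, so that $|w|\le h$. Otherwise set both to zero. If $I_0$ is empty, set $z=w=0$. All these objects are functions of $V$.

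Consider the following three conditions:

- $\mathcal T$ holds.
- $|X(U)-m|<\eta/2$.
- The points $U$, $U+hz$ and $U+w$ are regular.

By Markov's inequality, (4) and (7), they hold together with probability at least $1-\zeta/6-\zeta/5-3\zeta/5\ge1-\zeta$. We work on this event.

*Step 4: returning to configurations.* Put $x=X(U)$. The margin of $x$ and the bound $|x-m|<\eta/2$ give $I_0=I$. If $I$ is empty, there is nothing to prove. Otherwise, for $v\in\{hz,w\}$, (6) gives
$$|X(U+v)-x-Bv|\le2\vartheta h.\tag{8}$$
In particular, $|X(U+v)-x|\le(\Lambda+2)h\le\eta/2$. Both points have margin $\eta$, so they have the same face.

We first bound $\lambda$. Let $d=(\lambda+2\vartheta)h\le\eta/2$. Restricting (8) to $I$ gives $|X(U+hz)-x|\le d$. The point $y'=x-dz$ lies in the common face, within $2d$ of $X(U+hz)$. By Lemma 4.1 and the optimality of $x$ for $g_U$,
$$-2\ell d^2\le g_{U+hz}(y')-g_{U+hz}(x)=g_U(y')-g_U(x)-hd\le-hd.$$
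Thus $\lambda+2\vartheta\ge1/(2\ell)$, and so $\lambda\ge1/(4\ell)$. Therefore $A_\rho=B_0^{-1}\succeq\Lambda^{-1}\mathrm{Id}$ and $(Bw)_I=\xi_I$.

The point $y=x+\xi_I$ lies in the common face, since $\rho\le\eta$. By (8), it is within $2\vartheta h$ of $X(U+w)$. Lemma 4.1 gives
$$|g_{U+w}(y)-\Phi(U+w)|\le2\ell\vartheta^2h^2\le\vartheta h^2.$$
By (6) and the identity $B[w]=A_\rho[\xi_I]$,
$$\big|\Phi(U+w)-\Phi(U)-\langle x,w\rangle-\tfrac12A_\rho[\xi_I]\big|\le3\vartheta h^2.$$
Finally, $g_U(y)=g_{U+w}(y)-\langle w,x\rangle-A_\rho[\xi_I]$. Combining these three relations proves (2), because $4\vartheta h^2=\theta\rho^2$. □

### A.3. Proofs of Section 4.3

**Proof of Theorem 4.2.**

*Budget.* A search iteration has $R_j<2\sqrt q$, so it probes at most $(2R_jn_j+3)^q\le\Gamma$ points. By (1) and the choice of $D$, the search phase costs at most
$$C\epsilon^{-\nu}\,\Gamma\,\big(64\ell\Lambda_04^{-D}\big)^\nu\sum_{i\ge1}16^{-i}\big(\log(4e\Gamma/\delta)+i\big)\le\tfrac\beta2C\epsilon^{-\nu}.$$
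The interpolation phase costs at most
$$\sum_{j\ge1}3q^2\,\beta C\epsilon^{-\nu}\big(4^{-j}\zeta/q\big)^\nu\log(e/\zeta)\le\tfrac\beta5C\epsilon^{-\nu}.$$

*Exceptional set.* Apply Theorem 4.1 with the algorithm's $\zeta$ and with $\theta=1/(600\Lambda q^3M)$. Put $\bar\rho_j=3\sqrt q\,\rho_j$. Let $\mathcal E$ contain those $\epsilon\in(0,1)$ for which $\bar\rho_D>\rho_*$, or $\bar\rho_j^2\in\mathcal R$ for some $1\le j\le D$.

Each $\bar\rho_j^2$ is a fixed multiple of $\epsilon$. Hence $\mathcal E$ is $B$-sparse with
$$B\le DK+\mathcal O\big(D+\log(qM/\rho_*)\big).$$
We have $D=\mathcal O(q\log(2q\ell/\delta)+\log(1/\beta))$ and $1/\theta=\mathcal O(\ell q^8\zeta^{-3}\beta^{-1/\nu})$, so $B$ has the stated form. From now on, let $\epsilon\notin\mathcal E$ and $x=X(U)$.

*Search.* With probability at least $1-\delta/2$, Lemma 4.2(i) holds and all search probes are accurate. Suppose $|\hat\omega-x|\le R_j$, as is the case initially.

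A grid point nearest to $x$ is probed, and it lies in the face of $x$. By Lemma 4.1, its gap in $g_U$ is at most $\ell q/(8n_j^2)\le R_j^2/(32\Lambda_0)$. The probe accuracy, divided by $\sigma$, equals $R_j^2/(32\Lambda_0)$. So the selected point has gap at most $3R_j^2/(32\Lambda_0)$. By Lemma 4.2(i), it lies within $R_j/2$ of $x$.

The phase thus ends with $|\hat\omega-x|\le R_D<\eta/2$. Except with probability $\zeta$, $x$ has margin $\eta$. In that case the rounding identifies its face and does not increase the error.

*Interpolation.* Suppose $\hat\omega$ lies in the face of $x$ and $|\hat\omega-x|\le R_j$. Write $\rho=\rho_j$ and $A=A_{\bar\rho_j}$.

First let $\xi$ be uniform on $[-\rho,\rho]^q$ and independent of $W$. The at most $3q^2$ vectors $\xi+\rho(\mathbf e_a+\mathbf e_b)$, for $0\le a\le b\le q$, have norm at most $\bar\rho_j$. By Fubini's theorem, they all satisfy the conclusion of Theorem 4.1, except with probability $3q^2\zeta$.

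Given $W$ and the past, the actual offset $y-x$ is uniform on a translate of $[-\rho,\rho]^I$. Its total variation distance from $\xi_I$ is at most $\sqrt qR_j/(2\rho)\le\zeta$. The probes add failure probability $3q^2\zeta$, and the parameter choices give $\tau_j/\sigma\le\theta\bar\rho_j^2$.

So the probability that earlier iterations succeed and the following statement fails is at most $7q^2\zeta$. We have $A\succeq\Lambda^{-1}\mathrm{Id}$, all probed points lie in $\Omega$, and each estimate divided by $\sigma$ is within $E=18q\theta\rho^2$ of the quadratic $\Phi(U)-\frac12A[\,\cdot-x]$.

Let $\phi(v)$ be the normalized estimate at $y+\rho v$. The interpolant has Hessian $-\widehat A$ and gradient $\hat g$ at $y$, where
$$-\widehat A_{ab}=\frac{\phi(\mathbf e_a+\mathbf e_b)-\phi(\mathbf e_a)-\phi(\mathbf e_b)+\phi(0)}{\rho^2},\qquad \hat g_a=\frac{\phi(\mathbf e_a)-\phi(0)}\rho+\frac\rho2\widehat A_{aa}.$$
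These formulas are exact for quadratics. Therefore
$$\|\widehat A-A\|\le\frac{4qE}{\rho^2}\le\frac1{2\Lambda},\qquad|\hat g+A(y-x)|\le\frac{4\sqrt q\,E}\rho.$$
In particular, $\|\widehat A^{-1}\|\le2\Lambda$. Since $|y-x|\le\sqrt q\rho$, the new point $y+\widehat A^{-1}\hat g$ has error
$$\Big|\widehat A^{-1}\big((\widehat A-A)(y-x)+\hat g+A(y-x)\big)\Big|\le\frac{16\Lambda q^{3/2}E}\rho=288\Lambda q^{5/2}\theta MR_j\le\frac{R_j}2.$$

*Conclusion.* The total failure probability is at most $\delta/2+\zeta+7q^2\zeta D\le\delta$. Otherwise the output lies in the face of $x$, within $R_0$ of $x$. By Lemma 4.1, its suboptimality is at most $LR_0^2/2=\epsilon$. □

**Proof of Corollary 4.1.** Let $a=\beta/(4\nu+4)$. Run TRCS with accuracy $a\epsilon$, confidence $a\delta$ and budget parameter $a^\nu\beta/2$. This costs at most $\frac\beta2C\epsilon^{-\nu}$ episodes.

Then run the policy learner on the output with parameters $((1-a)\epsilon,(1-a)\delta)$. This costs at most $(1-a)^{-\nu-1}n(\epsilon,\delta)\le(1+\beta/2)\,n(\epsilon,\delta)$ episodes. The errors add up to $\epsilon$ and the failure probabilities to $\delta$. The exceptional set is a rescaling of the one in Theorem 4.2, and its bound is polynomial in the stated quantities. □

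### A.4. Proofs of Section 5

**Proof of Theorem 5.1.** An episode is one transition, which reaches a rewarding state with probability $f(\omega)$. We construct $f$ at random. Let $t^2=2\cdot10^6\beta$ and $m=\lfloor1/(128t^2)\rfloor$, with $\beta$ small enough that $m\ge1$. Then $t\le1/8$.

*Construction.* Level $k\ge1$ consists of the $4$-adic intervals $T\subset[0,1]$ of length $h=4^{-k}$. Let $\phi_T$ be the $C^1$ function that vanishes outside $T$ and has second derivative $+1,-1,-1,+1$ on the four quarters of $T$. Then $|\phi_T|\le h^2/16$ and $|\phi_T'|\le h/4$. Moreover, $|\phi_T'|\ge h/8$ on half of $T$.

Start from $f_0(\omega)=\frac12-\frac14(\omega-\frac12)^2$, and draw independent uniform signs $b_T$. The function $f_{k-1}''$ will be constant on each level-$k$ interval. Call that interval *active* if $|f_{k-1}''+\frac12|\le\frac18$ on it. Set
$$f_k=f_{k-1}+t\sum_{T\text{ active at level }k}b_T\phi_T,\qquad f=f_m.$$
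Every $f_k$ has $f_k''\in[-\frac34,-\frac14]$ almost everywhere, $f_k(\frac12)=\frac12$ and $f_k'(\frac12)=0$. Hence $|f_k'|\le\frac38$ and $f_k\in[0.4,0.5]$, and Assumption 4.1 holds with $G=2$.

For almost every fixed $\omega$, the sequence $f_k''(\omega)$ is a martingale with increments at most $t$. By Chebyshev's inequality, the level-$k$ interval of $\omega$ is inactive with probability at most $64mt^2\le\frac12$.

*One level.* Fix $k\le m$. Let $x_0$ maximize $f_{k-1}(\omega)-c\omega$, and let $T$ be its level-$k$ interval. In the interior, $c=f_{k-1}'(x_0)$. By a change of variables, $x_0$ has conditional density at least $1/7$ on $(0,1)$ given $f_{k-1}$. So with probability at least $1/56$, we have $x_0\in[\frac14,\frac34]$, $T$ is active, and $|\phi_T'(x_0)|\ge h/8$. Condition on this event, on $c$, and on all signs other than $b_T$.

The finer levels change $f'(x_0)$ by at most $th/12$. Thus $f'(x_0)-c$ has the sign of $b_T\phi_T'(x_0)$ and magnitude at least $th/24$. Moving by $th/18$ in that direction gains at least $t^2h^2/864$. By concavity, moving the other way gains nothing.

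Let $\epsilon_k$ be the largest power of $4$ strictly below $t^2h^2/864$. Then an $\epsilon_k$-optimal output reveals $b_T$.

Flipping $b_T$ changes $f$ by at most $2th^2/15\le461\epsilon_k/t$, including its effect on which finer intervals are active. The KL divergence between the two laws of $\beta\epsilon_k^{-2}$ episodes is therefore at most $10^6\beta/t^2=\frac12$. By Pinsker's inequality, any guess of $b_T$ errs with probability at least $\frac14$. The failure probability at accuracy $\epsilon_k$ is thus at least $1/224$, on average over the signs.

*Averaging.* For some choice of signs, the mean failure probability over the $m$ distinct accuracies $\epsilon_k$ is at least $1/224$. At least $m/500=\Omega(1/\beta)$ of them then have failure probability above $1/500$. □

**Proof of Proposition 5.1.** Given a function $f$, let $y=(1+\gamma)f$. The initial state loops with probability $\gamma$. Otherwise it moves to an absorbing good state with probability $y(\omega)$, or to an absorbing bad state with probability $1-y(\omega)$. Every transition that ends in the good state pays $1$. The performance is $y/(1+\gamma)=f$.

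Put $\lambda=8\sqrt q\,\sigma$, $w=\sqrt{\epsilon/H}$ and $f_0(\omega)=\frac14-\lambda|\omega-\frac12\mathbf 1|^2$. For $l\in\{1,\dots,m\}^q$, define
$$f_l(\omega)=f_0(\omega)+2\epsilon\sum_{z\in2w(l+m\mathbb Z^q)}\big(1-|\omega-z|^2/w^2\big)_+^2.$$
The sets $O_l=\{f_l>f_0\}$ are disjoint. In each model, $y\in[\frac3{16},\frac58]$, $|\nabla y|\le2\sqrt H$, and $\nabla y$ is $33H$-Lipschitz. The initial state is left with probability $1/H$ per step, so Assumption 4.1 holds with $G=70$.

By Chebyshev's inequality, $\|c\|_\infty\le\lambda/2$ with probability at least $15/16$. The maximizer of $f_0-\langle c,\cdot\rangle$ then lies in $[\frac14,\frac34]^q$. For each $l$, some bump center lies within sup-distance $wm\le\frac14$ of it. Moving there loses at most $\lambda qw^2m^2\le\epsilon/2$ on the paraboloid and gains $2\epsilon$. So every $\epsilon$-optimal configuration of model $l$ lies in $O_l$.

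Let $N_l$ be the expected number of episodes played in $O_l$ under $f_0$. The KL divergence from the interaction under $f_0$ to the one under $f_l$ is at most $106\epsilon^2N_l$. By Pinsker's inequality and concavity of the square root, the average success probability is at most
$$\frac1{16}+\frac1{m^q}+\sqrt{\frac{53\epsilon^2\sum_lN_l}{m^q}}\le\frac1{16}+\frac14+\sqrt{\frac{53}{900}}<\frac35.\qquad\square$$
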